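# QUADRATIC STABILIZATION OF BEST-OF-$N$ RETRAINING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model retrained on its own best-of-$N$ outputs can drift away from a reference distribution, even when selection preserves that reference. Anonymous (2027) proved that, for fixed $N$, the worst-case reference weight needed for global recovery is $\Theta(\delta^2)$, where $\delta$ bounds the differences between score distributions. We give a shorter, self-contained proof of the full theorem. For the upper bound, Hölder's inequality reduces the selection weights to linear functions of the model distribution. This also improves the sufficient weight from $N^2\delta^2$ to $2(N-1)\delta^2$. For the lower bound, two matrix traces show that retraining can expand volume at its unique fixed point, so that almost no trajectory converges. No Fourier analysis, eigenvalue perturbation or invariant cone is needed.

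## 1 INTRODUCTION

Best-of-$N$ distillation fits a model to the highest-scoring of $N$ sampled responses, and iterative versions repeat this step with the fitted model (Sessa et al., 2025). Repetition can distort the proportions of answers even if all of them are correct. One remedy is to mix a fixed reference distribution into every round.

Anonymous (2027), henceforth *the source paper*, analyzes an idealized version of this process. Its central result, Theorem 2 there, shows that the worst-case reference weight is quadratic in the distance between score distributions. Most of the work lies in the lower bound, which isolates one unstable Fourier mode and follows it through a perturbation estimate and a cone argument. We ask: *can the full theorem be proved without locating an unstable direction?*

**The proof has three new ingredients:**

- **One inequality for the selection weights.** Hölder's inequality bounds each weight below by a power of an affine function. Global recovery and uniqueness of the fixed point both follow.
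- **Preservation by construction.** We define the score perturbations as weighted derivatives. The target is then preserved exactly, with no calibration constants to estimate.
- **Volume in place of eigenvalues.** With $2N$ answers, the Jacobian determinant at the target exceeds one. Two elementary averages of a triangle wave show this, and a change of variables then shows that the basin is null.

**Related work.** Ferbach et al. (2024) study retraining on curated samples, and Zhao et al. (2025) obtain total-variation contraction for finite pools at reference weights above $1-1/N$. Chen et al. (2026) exhibit oscillation under cyclic preferences for a different alignment update. The only earlier proof of the quadratic law that we know is in the source paper. We retain its use of KL divergence with Pinsker's inequality, and its idea of creating rotation with rapidly oscillating triangle waves. None of its results is used in our proofs. Table 1 lists the steps that change.

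Table 1: The two proofs of quadratic stabilization.

| Step | Source paper | This paper |
|---|---|---|
| Selection weights | Monotonicity identity and an estimate along mixture paths | Hölder's inequality and one integration by parts |
| Exact preservation | Calibration constants, bounded by second-order averaging | The integral of a derivative vanishes |
| Instability | Second-order Jacobian expansion, two Fourier spectra, eigenvalue separation, resolvent bound | First-order averaging and two traces |
| Null basin | Invariant cones, a Lipschitz graph, a global inverse bound | Change of variables for a polynomial map |

Two techniques come from other areas. Cheung & Piliouras (2019) prove instability of multiplicative weights in zero-sum games by expanding a Jacobian determinant to second order. We adapt their volume argument to a setting where expansion must overcome a negative trace. Cutting off an oscillation at the level of a potential, so that a linear constraint survives, is standard in convex integration (De Lellis & Székelyhidi, 2009).

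## 2 PROBLEM SETUP AND MAIN RESULT

### 2.1 Setting and recovery

**Answers and scores.** There are $d$ answers, all correct, and $\Delta_d$ is the simplex of distributions on them. The reference $q\in\Delta_d$ has positive coordinates. Answer $i$ has a continuous score cumulative distribution function (CDF) $G_i$. The *diameter* of the family is $\max_{i,j}\|G_i-G_j\|_\infty$.

**Selection.** Sample $N\ge2$ independent answers from $p$, score them independently, and keep the best. With $F_p=\sum_i p_iG_i$, the winner has distribution

$$\mathcal S_N(p)_i=p_iW_i(p),\qquad W_i(p)=N\int F_p^{N-1}\,\mathrm dG_i. \tag{1}$$

The target $q$ is *preserved* if $\mathcal S_N(q)=q$, that is, if $W_i(q)=1$ for every $i$.

**Retraining.** For a reference weight $\alpha$, put $\beta=1-\alpha$ and iterate

$$p_{t+1}=T_\alpha(p_t):=\alpha q+\beta\,\mathcal S_N(p_t). \tag{2}$$

The *basin* of $q$ is the set of $p_0\in\Delta_d$ for which $p_t\to q$. Recovery is *global* if the basin is all of $\Delta_d$, as it is when $\alpha=1$. We write $\mathrm{TV}(p,q)=\frac12\sum_i|p_i-q_i|$ and $D_{\mathrm{KL}}(q\|p)=\sum_iq_i\log(q_i/p_i)$.

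### 2.2 The quadratic threshold

Call $\alpha_0\in[0,1]$ *sufficient* if every weight in $[\alpha_0,1]$ gives global recovery, for every $d$, every score family of diameter at most $\delta$, and every preserved target with positive coordinates. Let $\alpha_{\mathrm{crit}}(N,\delta)$ be the infimum of the sufficient values. The following is Theorem 2 of the source paper, with explicit constants.

**Theorem 1** (Quadratic stabilization)**.** *For each integer $N\ge2$ there is $\delta_N>0$ such that*

$$\frac{\delta^2}{400}\le\alpha_{\mathrm{crit}}(N,\delta)\le2(N-1)\delta^2,\qquad 0<\delta<\delta_N.$$

*The upper bound does not depend on $d$ or $q$. The lower bound is witnessed by score laws with positive densities on $[0,1]$ that preserve the uniform target. At $\alpha=\delta^2/400$, this target is the only fixed point, and its basin has relative Lebesgue measure zero in the simplex.*

Theorems 4 and 5 below give the two bounds.

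## 3 ROTATION AND VOLUME GROWTH

Suppose the derivative of selection at $q$ is $I+M$, with $M$ small. The series for the matrix logarithm gives

$$\log\det(I+M)=\operatorname{tr}M-\tfrac12\operatorname{tr}(M^2)+O(\|M\|^3). \tag{3}$$

In our construction, $M$ is skew-symmetric to first order in $\delta$. This rotation makes $-\frac12\operatorname{tr}(M^2)$ positive and of order $\delta^2$. It will outweigh the volume lost through $\operatorname{tr}M$ and through reference mixing. The next lemma shows that this is enough.

**Lemma 2** (Volume growth prevents recovery)**.** *Let $T$ be a polynomial map of a finite-dimensional real affine space to itself, with $T(q)=q$ and $|\det DT(q)|>1$. There is $\varepsilon>0$ such that $\limsup_t\|T^t(p)-q\|\ge\varepsilon$ for almost every $p$.*

*Proof.* By the inverse function theorem, there is a closed ball $U$ about $q$, of some radius $\varepsilon>0$, on which $T$ is injective and $|\det DT|\ge\lambda>1$. The set

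$$Z=\{p:T^t(p)\in U\text{ for all }t\ge0\}$$

is compact, and $T(Z)\subseteq Z\subseteq U$. A change of variables gives

$$\lambda\operatorname{vol}(Z)\le\operatorname{vol}(T(Z))\le\operatorname{vol}(Z),$$

so $Z$ is null.

For each $t$, the polynomial $\det D(T^t)$ is nonzero at $q$, so its zero set is null (see, e.g., Mityagin, 2015). The complement is covered by countably many open sets on which $T^t$ is a diffeomorphism. Hence $(T^t)^{-1}(Z)$ is null. An orbit with $\limsup_t\|T^t(p)-q\|<\varepsilon$ eventually enters $Z$, so it starts in one of these countably many null sets. □

## 4 STABILIZATION OF PRESERVED TARGETS

The next proposition contains everything we need about general score laws.

**Proposition 3** (Selection weights and the fixed point)**.** *Let the diameter be at most $\delta$, and let $q$ be preserved. For $p\in\Delta_d$, put*

$$x_i=N\int F_q^{N-2}(F_p-F_q)\,\mathrm dG_i.$$

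*Then $x_i\ge-1$ and*

$$W_i(p)\ge(1+x_i)^{N-1},\qquad |x_i|\le2\delta\,\mathrm{TV}(p,q),\qquad \sum_iq_ix_i=0. \tag{4}$$

*For every $0<\alpha<1$, the only fixed point of $T_\alpha$ in $\Delta_d$ is $q$.*

*Proof.* Preservation says that $N\int F_q^{N-1}\,\mathrm dG_i=1$. For bounded measurable $\varphi\ge0$, Hölder's inequality for the measure $N\,\mathrm dG_i$ therefore gives

$$N\int F_q^{N-2}\varphi\,\mathrm dG_i\le\Big(N\int\varphi^{N-1}\,\mathrm dG_i\Big)^{1/(N-1)}.$$

At $N=2$ this is an identity. Taking $\varphi=F_p$ yields $0\le1+x_i\le W_i(p)^{1/(N-1)}$. Taking $\varphi=|F_p-F_q|$ yields $|x_i|\le2\|F_p-F_q\|_\infty$, because $N\le2^{N-1}$. At each score $s$, all the values $G_j(s)$ lie within $\delta/2$ of some number $c$, so

$$|F_p(s)-F_q(s)|=\Big|\sum_j(p_j-q_j)(G_j(s)-c)\Big|\le\delta\,\mathrm{TV}(p,q).$$

This proves both inequalities in (4). Since the CDFs are continuous and $F_p-F_q$ vanishes at $\pm\infty$, integration by parts gives

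$$(N-1)\sum_iq_ix_i=N\int(F_p-F_q)\,\mathrm d(F_q^{N-1})=-\sum_j(p_j-q_j)W_j(q)=0.$$

Finally, $q$ is fixed by preservation. Any fixed point $p$ satisfies $p_i\ge\alpha q_i>0$ and $1=\alpha q_i/p_i+\beta W_i(p)$. By (4) and Jensen's inequality, $\sum_iq_iW_i(p)\ge1$. Averaging the fixed-point equations with weights $q_i$ thus gives

$$1\ge\alpha\sum_i\frac{q_i^2}{p_i}+\beta=1+\alpha\sum_i\frac{(q_i-p_i)^2}{p_i},$$

which forces $p=q$. □

### 4.1 Global contraction in KL divergence

**Theorem 4** (A sufficient weight linear in $N$)**.** *Let the diameter be at most $\delta\le1/4$, and let $q$ be preserved. For $0<\alpha<1$, every $p_0$ and every $t\ge1$,*

$$D_{\mathrm{KL}}(q\|p_t)\le\rho^{t-1}\log(1/\alpha),\qquad \rho=\beta\,[1+2(N-1)\delta^2].$$

*In particular, recovery is global if $\alpha\ge2(N-1)\delta^2$.*

*Proof.* Let $p$ have positive coordinates. By (4), $|x_i|\le1/2$, and so $\log(1+x_i)\ge x_i-x_i^2$. Combining (4) with Pinsker's inequality $2\,\mathrm{TV}(p,q)^2\le D_{\mathrm{KL}}(q\|p)$, we obtain

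$$\begin{aligned}
D_{\mathrm{KL}}(q\|\mathcal S_N(p))-D_{\mathrm{KL}}(q\|p)
&=-\sum_iq_i\log W_i(p)\le(N-1)\sum_iq_i(x_i^2-x_i)\\
&\le4(N-1)\delta^2\,\mathrm{TV}(p,q)^2\le2(N-1)\delta^2D_{\mathrm{KL}}(q\|p).
\end{aligned}$$

By convexity, $D_{\mathrm{KL}}(q\|T_\alpha(p))\le\beta D_{\mathrm{KL}}(q\|\mathcal S_N(p))\le\rho D_{\mathrm{KL}}(q\|p)$. Every orbit has $p_t\ge\alpha q$ for $t\ge1$, so we may iterate from $D_{\mathrm{KL}}(q\|p_1)\le\log(1/\alpha)$. If $\alpha\ge2(N-1)\delta^2$, then $\rho\le1-\alpha^2<1$. □

### 4.2 A score construction that expands volume

**Theorem 5** (An obstruction with $2N$ answers)**.** *Fix $N\ge2$. For all sufficiently small $\delta>0$, there are $2N$ score laws with positive densities on $[0,1]$ and diameter at most $\delta$ that preserve the uniform target $q$. For every $0<\alpha\le\delta^2/400$, the target is the only fixed point, its basin has relative measure zero, and almost every trajectory has no limit.*

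**Proof roadmap.** Appendix A perturbs the uniform CDF by triangle waves whose height and period are of order $\delta$. It evaluates the two traces in (3), concludes that $\det DT_\alpha(q)>1$, and applies Lemma 2.

*Proof of Theorem 1.* Take $\delta$ small enough that Theorems 4 and 5 apply and $2(N-1)\delta^2<1$. By Theorem 4, the value $2(N-1)\delta^2$ is sufficient. By Theorem 5, no value $\alpha_0\le\delta^2/400$ is sufficient, and the witnessing family has all the stated properties. □

## 5 DISCUSSION

Both bounds compare reference mixing with a second-order effect of selection. Selection multiplies KL divergence by at most $1+O(\delta^2)$, and it can expand volume by a relative amount of the same order. Mixing shrinks both by a relative amount of order $\alpha$.

Theorem 4 also bears on the dependence on $N$, which the source paper leaves open. That paper proves $\alpha_{\mathrm{crit}}\le N^2\delta^2$ for $\delta\le1/(4N)$. Its Appendix C.6 proves $\alpha_{\mathrm{crit}}\ge N\delta^2/(3456\pi^2)$ for $N\ge3$ and $\delta$ below an $N$-dependent threshold. This lower prefactor exceeds ours once $N\ge86$, since a determinant averages over all directions. Combined with Theorem 4, it shows that $\alpha_{\mathrm{crit}}$ is within absolute constant factors of $N\delta^2$ whenever $\delta$ is sufficiently small in terms of $N$. We do not determine how large $\delta$ can be in this statement.

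The source paper's separate criterion for common correct scores already has a short proof. Appendix B includes a compact version, so that both results of its Section 2 are proved here.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked, and none relies on numerical computation.

## A THE LOWER BOUND

We prove Theorem 5. Set $d=2N$ and $q_i=1/d$. Constants in $O(\cdot)$ depend only on $N$.

### A.1 Two triangle-wave averages

For $1\le i\le d$, let $I_i=[(i-1)/d,\,i/d)$. Let $g_i$ be the continuous, piecewise linear, one-periodic function of mean zero whose slope on $[0,1)$ is $d\,\mathbf 1_{I_i}-1$. Let $h_i$ be its periodic primitive of mean zero. The slopes sum to zero, so $\sum_ig_i=0$ and then $\sum_ih_i=0$.

Put $\mu=(d-1)/(2d)$. The wave $g_i$ rises linearly from $-\mu$ to $\mu$ on $I_i$ and falls back with slope $-1$. Its values are therefore uniformly distributed on $[-\mu,\mu]$, and

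$$\int_0^1g_i^2=\frac{\mu^2}{3}=\frac{(d-1)^2}{12d^2}. \tag{A.1}$$

Define $\Omega_{ij}=\int_0^1g_i'g_j$. This is the average of $g_j$ over $I_i$, hence its value at the midpoint of $I_i$. Thus $\Omega_{ii}=0$. If $i-j\equiv k\pmod d$ with $1\le k<d$, that midpoint lies $(k-\frac12)/d$ past a peak of $g_j$, so $\Omega_{ij}=\frac12-\frac kd$. It follows that $\Omega$ is skew-symmetric and

$$-\operatorname{tr}(\Omega^2)=d\sum_{k=1}^{d-1}\Big(\frac12-\frac kd\Big)^2=\frac{(d-1)(d-2)}{12}. \tag{A.2}$$

### A.2 Score laws and preservation

Fix a smooth function $A$ with compact support in $(0,1)$ and $0\le A<1$, and put

$$a=\int_0^1A^2\,(u^{N-1})'\,\mathrm du,\qquad b=\int_0^1A^2\,(u^{N-2})'\,\mathrm du.$$

Then $0\le b\le1$, with $b=0$ at $N=2$. Since $a\to1$ as $A\to1$ pointwise, we can choose $A$, depending only on $N$, so that $a^2\ge1-1/(2d)$. On $[0,1]$, define

$$G_i(u)=u+f_i(u),\qquad f_i(u)=\frac{\delta^2}{u^{N-2}}\,\frac{\mathrm d}{\mathrm du}\Big[u^{N-2}A(u)\,h_i(u/\delta)\Big].$$

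Each $f_i$ vanishes near both endpoints, and by construction

$$\sum_if_i=0,\qquad\int_0^1u^{N-2}f_i\,\mathrm du=0. \tag{A.3}$$

The product rule gives $f_i=\delta A\,g_i(u/\delta)+\delta^2\tilde A\,h_i(u/\delta)$, where $\tilde A=A'+(N-2)A/u$ is smooth with compact support in $(0,1)$. So $f_i$ is Lipschitz and, uniformly in $u$,

$$f_i=\delta A\,g_i(u/\delta)+O(\delta^2),\qquad f_i'=A\,g_i'(u/\delta)+O(\delta)\quad\text{a.e.} \tag{A.4}$$

For small $\delta$, the required properties follow.

- *Positive densities.* Since $g_i'\ge-1$, we have $G_i'\ge1-\max A-O(\delta)>0$. Also $G_i(0)=0$ and $G_i(1)=1$, so $G_i$ is a CDF.
- *Diameter.* Since $2\mu<1$, we have $|G_i-G_j|\le2\mu\delta+O(\delta^2)\le\delta$.
- *Preservation.* By (A.3), $F_q(u)=u$, and integration by parts gives $W_i(q)=1-N(N-1)\int_0^1u^{N-2}f_i\,\mathrm du=1$.

### A.3 The Jacobian determinant and the basin

By (1), $T_\alpha$ extends to a polynomial map of the hyperplane $\sum_ip_i=1$ to itself. On this hyperplane, $F_p=u+\sum_jp_jf_j$. Differentiating (1) shows that $DT_\alpha(q)$ is the restriction of $\beta(I+M)$ to $E=\{v:\sum_iv_i=0\}$, where

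$$M_{ij}=\frac{N(N-1)}{d}\int_0^1u^{N-2}f_j\,(1+f_i')\,\mathrm du=\frac{N-1}{2}\int_0^1u^{N-2}f_i'f_j\,\mathrm du.$$

The second equality uses (A.3) and $d=2N$. The columns of $M$ sum to zero, so $I+M$ maps $E$ to itself and induces the identity on $\mathbb R^d/E$. Consequently

$$\det DT_\alpha(q)=\beta^{d-1}\det(I+M). \tag{A.5}$$

If $w$ is smooth and $r$ is bounded and one-periodic with mean $\bar r$, then $r-\bar r$ has a bounded primitive. One integration by parts gives

$$\int_0^1w(u)\,r(u/\delta)\,\mathrm du=\bar r\int_0^1w(u)\,\mathrm du+O(\delta). \tag{A.6}$$

Insert (A.4) into $M_{ij}$ and apply (A.6) with $r=g_i'g_j$. This gives $M=\frac12a\delta\,\Omega+O(\delta^2)$, so by (A.2),

$$-\tfrac12\operatorname{tr}(M^2)=\frac{(d-1)(d-2)}{96}\,a^2\delta^2+O(\delta^3).$$

For the other trace, write $f_i'f_i=\frac12(f_i^2)'$ and integrate by parts. Then insert (A.4), apply (A.6) with $r=g_i^2$, and use (A.1) and $N-1=(d-2)/2$:

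$$\operatorname{tr}M=-\frac{N-1}{4}\sum_i\int_0^1f_i^2\,(u^{N-2})'\,\mathrm du=-\frac{(d-1)(d-2)}{96}\Big(1-\frac1d\Big)b\,\delta^2+O(\delta^3).$$

Our choice of $A$ ensures that $a^2-(1-1/d)\,b\ge1/(2d)$. Since $d\ge4$, equation (3) yields

$$\log\det(I+M)\ge\frac{(d-1)(d-2)}{192\,d}\,\delta^2-O(\delta^3)\ge\frac{d-1}{384}\,\delta^2-O(\delta^3).$$

By (A.5), uniformly over $0<\alpha\le\delta^2/400$,

$$\log\det DT_\alpha(q)\ge(d-1)\Big(\frac1{384}-\frac1{400}\Big)\delta^2-O(\delta^3),$$

which is positive for small $\delta$. Lemma 2, applied in the hyperplane, shows that the basin of $q$ has relative measure zero. By Proposition 3, $q$ is the only fixed point in $\Delta_d$. The limit of any convergent orbit is a fixed point, so almost every orbit has no limit. This proves Theorem 5. □

## B COMMON CORRECT SCORES

This appendix is independent of the rest of the paper. Keep (1) and (2), but allow incorrect answers. All correct answers have one continuous CDF $G$, and $q$ is any distribution on them. Incorrect answer $j$ has a continuous CDF $H_j$ and multiplier $m_j=N\int G^{N-1}\,\mathrm dH_j$. Let $z_t$ be the incorrect mass of $p_t$. Let $m_*$ be the largest $m_j$ with $p_{0,j}>0$, or zero if $z_0=0$.

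**Theorem B.1** (Theorem 1 of the source paper)**.** *For $0<\alpha<1$, we have $p_t\to q$ exactly when $\beta m_*\le1$. Moreover:*

1. *if $\beta m_*<1$, then $z_t\le(\beta\max\{1,m_*\})^tz_0$;*
2. *if $\beta m_*=1$, then $z_t\le z_0/(1+\alpha z_0t)$;*
3. *if $p_{0,j}>0$ and $\beta m_j>1$, then $\limsup_tz_t\ge1-(\beta m_j)^{-1/(N-1)}>0$.*

We follow the source paper's argument, except that a lower limit replaces its recursion for the conditional correct proportions.

*Proof.* For incorrect $j$, we have $\beta p_{t,j}^N\le p_{t+1,j}\le Np_{t,j}$, so the set of errors with positive mass never changes. If $z_0=0$, then $z_t=0$ throughout. Otherwise write $F_{p_t}=(1-z_t)G+z_tH$, where $H$ is a mixture of the initially present $H_j$. By convexity, $F_{p_t}^{N-1}\le(1-z_t)G^{N-1}+z_tH^{N-1}$. Integrating against $\beta Nz_t\,\mathrm dH$ gives

$$z_{t+1}\le\beta z_t\,[(1-z_t)m_*+z_t].$$

This proves claim 1. When $\beta m_*=1$, it reads $z_{t+1}\le z_t(1-\alpha z_t)$, so $1/z_{t+1}\ge1/z_t+\alpha$. This proves claim 2.

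Next, $F_{p_t}\ge(1-z_t)G$ implies, for correct $i$ and incorrect $j$,

$$p_{t+1,i}\ge\alpha q_i+\beta(1-z_t)^{N-1}p_{t,i},\qquad p_{t+1,j}\ge\beta m_j(1-z_t)^{N-1}p_{t,j}.$$

If $\beta m_*\le1$, then $z_t\to0$, so $\ell_i=\liminf_tp_{t,i}$ satisfies $\ell_i\ge\alpha q_i+\beta\ell_i$. Hence $\ell_i\ge q_i$ for every correct $i$, which forces $p_t\to q$. If claim 3 failed, the second inequality would make the positive sequence $p_{t,j}$ grow geometrically from some round on, which is impossible. Claim 3 in turn rules out recovery when $\beta m_*>1$. □
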